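# A SHORT PROOF OF MINIMAXITY FOR AN ESTIMATOR OF A NORMAL MEAN VECTOR WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

A normal mean vector of dimension $p\ge3$ is to be estimated under a given positive definite quadratic loss. The covariance matrix is unknown, but has an independent Wishart estimate with $n\ge p+2$ degrees of freedom. Berger, Bock, Brown, Casella and Gleser proved that a certain estimator $\delta^c$ is minimax for $0\le c\le c_{n,p}$, and estimated the implicitly defined constant $c_{n,p}$ by simulation. Their proof is shortened here, with no loss of range. The simulation is replaced by two elementary inequalities, which give minimaxity for $0\le c\le b_{n,p}$, where $b_{n,p}$ is a positive rational function of $n$ and $p$. This bound exceeds all 90 simulated values in their table. It is not shown to exceed the exact $c_{n,p}$ in general.

## 1. Introduction

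Suppose that $X\sim N_p(\theta,\Sigma)$ and $W\sim\text{Wishart}(\Sigma,n)$ are independent, where $p\ge3$ and $n^*=n-p-1\ge1$. Both $\theta$ and the positive definite matrix $\Sigma$ are unknown. For a known positive definite $Q$, the risk of an estimator $\delta$ is

$$R(\delta,\theta,\Sigma)=E[(\delta-\theta)^tQ(\delta-\theta)]/\operatorname{tr}(Q\Sigma).$$

It is classical that $X$, whose risk is identically 1, is minimax.

Stein (1956) showed that $X$ is inadmissible when $Q=\Sigma=I$. For general $Q$ and unknown $\Sigma$, Berger, Bock, Brown, Casella and Gleser (1977), cited below as BBBCG, proposed

$$\delta^c=X-\frac{c\,\operatorname{ch}_{\min}(QW)}{n^*}\,\frac{Q^{-1}W^{-1}X}{X^tW^{-1}X},\tag{1.1}$$

where $\operatorname{ch}_{\min}$ is the smallest characteristic root. Gleser (1979) extended their result to other shrinkage functions. Berger and Haff (1983) treated estimators of this type analytically, by integration by parts for the Wishart distribution. Gleser (1986) used the same tool to find unbiased risk estimates for another class of estimators.

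To state the theorem of BBBCG, let $V\sim\text{Wishart}(I,n)$ and put

$$s=\frac1{(V^{-1})_{11}},\qquad \rho=2\operatorname{tr}V^{-1}-4s\,(V^{-2})_{11},\qquad G_c=s\Big(\rho-\frac c{n^*}\Big).$$

Let $w_i=V_{ii}$ when $G_c<0$, and $w_i=\operatorname{ch}_{\min}(V)$ otherwise. Their constant $c_{n,p}$ is the solution of

$$c=n^*\min_{i=1,2}\frac{E[w_is\rho]}{E[w_is]}.\tag{1.2}$$

(This is their equation (2.18), whose last member is printed without the factor $n^*$.) Define also

$$b_{n,p}=\frac{2n^*\,[(n-p)(p-2+2d)-2]}{(n-p+1)(n-p+2)},\qquad d=\frac{(p-2)^2}{np+2}.\tag{1.3}$$

**Theorem.** *Let $p\ge3$ and $n\ge p+2$. Suppose that either*

*(a) $0<c\le c_{n,p}$, or*

*(b) $0<c\le b_{n,p}$.*

*Then $R(\delta^c,\theta,\Sigma)<1$ for all $\theta$ and $\Sigma$. In particular, $\delta^c$ is minimax and dominates $X$.*

Part (a), with the trivial case $c=0$, is the theorem of BBBCG at full strength. Its proof below is a shortening of theirs and not a different method. Part (b) uses a different argument and takes the place of their simulation. Every entry of Table 1 exceeds the corresponding entry of their table, so (b) proves every numerical range they report. For example, at $(n,p)=(8,3)$, $(25,3)$ and $(20,16)$ their values are .14, 1.51 and 2.26.

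TABLE 1. *Values of $b_{n,p}$, rounded down*

| $p$ | $n=8$ | 10 | 12 | 14 | 16 | 18 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|---|---|---|
| 3 | .64 | .90 | 1.08 | 1.21 | 1.31 | 1.39 | 1.45 | 1.56 | 1.63 |
| 4 | 1.38 | 1.98 | 2.37 | 2.64 | 2.83 | 2.98 | 3.09 | 3.29 | 3.41 |
| 5 | | 2.80 | 3.50 | 3.96 | 4.28 | 4.51 | 4.69 | 5.00 | 5.19 |
| 6 | | 3.21 | 4.39 | 5.12 | 5.62 | 5.98 | 6.24 | 6.68 | 6.95 |
| 7 | | | 4.93 | 6.08 | 6.82 | 7.34 | 7.72 | 8.32 | 8.68 |
| 8 | | | 4.98 | 6.74 | 7.84 | 8.58 | 9.10 | 9.92 | 10.38 |
| 9 | | | | 7.01 | 8.61 | 9.65 | 10.37 | 11.46 | 12.06 |
| 10 | | | | 6.72 | 9.06 | 10.51 | 11.50 | 12.93 | 13.69 |
| 11 | | | | | 9.05 | 11.11 | 12.44 | 14.32 | 15.28 |
| 12 | | | | | 8.42 | 11.34 | 13.16 | 15.61 | 16.81 |
| 13 | | | | | | 11.07 | 13.57 | 16.78 | 18.29 |
| 14 | | | | | | 10.10 | 13.59 | 17.82 | 19.69 |
| 15 | | | | | | | 13.06 | 18.67 | 21.02 |
| 16 | | | | | | | 11.77 | 19.31 | 22.25 |
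| 17 | | | | | | | | 19.66 | 23.36 |
| 18 | | | | | | | | 19.65 | 24.33 |
| 19 | | | | | | | | | 25.14 |
| 20 | | | | | | | | | 25.74 |

## 2. Minimaxity of $\delta^c$

**Reduction.** This step follows BBBCG. Transforming $(X,W)$ to $(Q^{1/2}X,\,Q^{1/2}WQ^{1/2})$, we may take $Q=I$. Put

$$k=c/n^*,\qquad \lambda=\operatorname{ch}_{\min}(W),\qquad F=X^tW^{-1}X,\qquad g=W^{-1}X/F,$$

so that $\delta^c=X-k\lambda g$.

Stein's (1973) identity states that $E[(X-\theta)^tg(X)]=E[\operatorname{tr}(\Sigma Dg(X))]$ when $g$ is weakly differentiable with integrable derivative $Dg$. Here $\lambda\|Dg\|\le3\operatorname{tr}W/|X|^2$ and $\lambda^2|g|^2\le(\operatorname{tr}W)^2/|X|^2$. Since $p\ge3$, the identity applies given $W$, and the risk is finite. Also $\lambda|g|^2<1/F$ almost surely, equality requiring $X$ to be a characteristic vector of $W$. Expanding the loss therefore gives

$$\operatorname{tr}(\Sigma)\,[1-R(\delta^c,\theta,\Sigma)]>k\,E\left[\frac\lambda F\left(2\operatorname{tr}(\Sigma W^{-1})-\frac{4X^tW^{-1}\Sigma W^{-1}X}{F}-k\right)\right].\tag{2.1}$$

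Condition on $X=x\ne0$. Choose $C$ with $CC^t=\Sigma$ and first column proportional to $x$, and write $W=CVC^t$. Then $V\sim\text{Wishart}(I,n)$, and the integrand on the right of (2.1) is $\lambda G_c/(x^t\Sigma^{-1}x)$. Since $G_c$ decreases in $c$, it suffices to prove

$$E[\lambda G_c]\ge0\tag{2.2}$$

at $c=c_{n,p}$ and at $c=b_{n,p}$. The expectation is now over $V$ alone, and

$$\lambda=\min_{a\in\mathcal A}a^tVa,\qquad \mathcal A=\{C^ty:|y|=1\}.\tag{2.3}$$

All expectations below are finite, because $E[(\operatorname{tr}V)^2(1+\operatorname{tr}V^{-1})]<\infty$ for $n\ge p+2$.

**Proof of (a).** Let $a$ be a shortest vector in $\mathcal A$. By (2.3),

$$|a|^2\operatorname{ch}_{\min}(V)\le\lambda\le a^tVa.\tag{2.4}$$

Use the lower bound where $G_c\ge0$ and the upper bound where $G_c<0$. Changing the sign of the $i$th row and column of $V$ preserves both $G_c$ and the law of $V$. Hence the terms containing $V_{ij}$, $i\ne j$, have mean zero, and

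$$E[\lambda G_c]\ge\sum_{i=1}^pa_i^2\,E[w_iG_c].\tag{2.5}$$

At $c=c_{n,p}$, equation (1.2) gives $E[w_iG_c]\ge0$ for $i=1,2$. The indices $2,\dots,p$ are exchangeable, so (2.2) follows. ∎

**Proof of (b).** By (2.3), $\lambda$ is a concave function of $V$, homogeneous of degree one, and nondecreasing in the positive semidefinite order. Put $m=n-p+1$ and write

$$V=\begin{pmatrix}s+u^tMu&u^tM\\ Mu&M\end{pmatrix},\qquad T=\operatorname{tr}M^{-1},\qquad \eta=1+|u|^2.$$

By the standard decomposition of a Wishart matrix, $s\sim\chi^2_m$, $M^{1/2}u\sim N_{p-1}(0,I)$ and $M\sim\text{Wishart}(I_{p-1},n)$ are independent. Thus $(s,u,M)$ has density proportional to

$$s^{m/2-1}(\det M)^{m/2}e^{-\operatorname{tr}V/2}.$$

Block inversion gives $\operatorname{tr}V^{-1}=T+\eta/s$ and $(V^{-2})_{11}=\eta/s^2$, so $\rho=2(T-\eta/s)$. With

$$S=E[\lambda s],\qquad P=E[\lambda sT],\qquad H=E[\lambda\eta],$$

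condition (2.2) becomes $2(P-H)\ge kS$. It will be shown that

$$P-mH\ge-S,\tag{2.6}$$

$$(m+2)P-mH\ge(p-2+2d)S.\tag{2.7}$$

Adding twice (2.6) to $m-1$ times (2.7) then gives

$$m(m+1)(P-H)\ge[(m-1)(p-2+2d)-2]\,S,$$

which is (2.2) at $c=b_{n,p}$.

*Proof of (2.6).* Let $\mu_1\le\dots\le\mu_{p-1}$ be the roots of $M$, and let $\xi_j$ be the coordinates of $M^{1/2}u$ in a corresponding orthonormal basis. Then $\eta=1+\sum_j\xi_j^2/\mu_j$. We use Chebyshev's inequality: two functions of a real random variable that are monotone in the same direction have nonnegative covariance.

Since $\lambda$ is nondecreasing in $s$ for fixed $(u,M)$,

$$E[\lambda(s-m)]\ge0.\tag{2.8}$$

Next fix $j$, and condition on $M$, on $s+\xi_j^2$, and on the $\xi_i$ with $i\ne j$. This fixes $V_{11}=s+\sum_i\xi_i^2$, so $V$ is affine in $\xi_j$ and $\lambda$ is concave in $\xi_j$. The even part of $\lambda$ is therefore nonincreasing in $\xi_j^2$. So is $s-m\xi_j^2$, which has conditional mean zero. The conditional law of $\xi_j$ is symmetric, and hence

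$$E[\lambda(s-m\xi_j^2)/\mu_j]\ge0.$$

Summing over $j$ and adding (2.8) proves (2.6).

*Proof of (2.7).* Consider the line $z\mapsto(s-\eta z,\ u,\ M+zI)$, and let a prime denote differentiation along it. Then

$$(\operatorname{tr}V)'=p-2,\qquad [\log(s\det M)]'=T-\eta/s,\qquad \lambda'\le\lambda/\mu_1.$$

The last relation holds because $V(z)\le(1+z/\mu_1)V(0)$ for $z\ge0$.

The line meets the support in the interval $-\mu_1<z<s/\eta$. On this interval the function

$$f=\lambda\,(s\det M)^{m/2}e^{-\operatorname{tr}V/2}$$

is Lipschitz and vanishes at both ends. Therefore

$$0=2\int f'\,dz\le\int\Big[\frac2{\mu_1}+m\Big(T-\frac\eta s\Big)-(p-2)\Big]f\,dz.$$

For fixed $u$ these lines are parallel. Integrate over them and then over $u$. Since $f$ is proportional to $\lambda s$ times the density, the result is

$$(p-2)S\le m(P-H)+2E[\lambda s/\mu_1].\tag{2.9}$$

By the Cauchy–Schwarz inequality,

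$$T-1/\mu_1=\sum_{j\ge2}1/\mu_j\ge(p-2)^2/\operatorname{tr}V.$$

Moreover $\lambda s$ is homogeneous of degree two, and $\operatorname{tr}V\sim\chi^2_{np}$ is independent of $V/\operatorname{tr}V$. Thus $E[\lambda s/\operatorname{tr}V]=S/(np+2)$, and $E[\lambda s/\mu_1]\le P-dS$. Substitution in (2.9) proves (2.7). ∎

## 3. Comments

1. The theorem of BBBCG needs only (2.1)–(2.5). The bounds (2.4) are their (2.8) and (2.9), and the sign change is also theirs. Applying it at once to all coordinates removes the need for their passage from (2.10) to (2.18). That passage comprises a second rotation, six auxiliary integrals, a generalized characteristic root problem, and an analysis of the solutions of (1.2). The proof above applies to any positive solution of (1.2), so uniqueness is not needed.

2. Equation (1.2) does not by itself show that any positive $c$ is allowed. By contrast, $b_{n,p}>0$ whenever $p\ge3$ and $n\ge p+2$, since then $(n-p)(p-2)\ge2$ and $d>0$. For fixed $p$, $b_{n,p}\to2(p-2)$ as $n\to\infty$, which is the familiar bound for known $\Sigma$.

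3. I have not proved that $b_{n,p}\ge c_{n,p}$ for all $n$ and $p$; the comparison in Section 1 is with simulated values. Part (b) is therefore not known to contain part (a), and the full range still rests on (2.4).

4. The integration leading to (2.9) is a special case of the Wishart identity of Stein and Haff (see Haff (1979)), proved here directly. Its use in this problem goes back to Berger and Haff (1983), the closest earlier work to part (b). I describe that paper from memory and have not compared its constant with $b_{n,p}$. No priority is claimed for the existence of an analytic bound.
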